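# Sharp bounds on the Borda count approximation of Kemeny's rule from violations of transitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the excess Kemeny cost of the Borda Count in terms of violations of strong stochastic transitivity. Call a profile coherent if this property holds along all strict majorities. Our first inequality bounds the excess cost by the distance to any coherent profile, and contains Sibony's inequality as a special case. Our second bounds it by an explicit quantity computed on triples of items. The constant 3 in the first inequality and the constant in front of the square root in the second are optimal. Moreover, on every profile, the second bound is at most 108 times any bound that is obtained, uniformly in the number of items, by averaging a nonnegative function of the margins of a triple that vanishes on coherent triples.

## 1 Introduction

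Given rankings $\sigma_1,\dots,\sigma_N$ of a set of items $[\![n]\!]=\{1,\dots,n\}$, Kemeny's Rule selects a ranking whose total Kendall's tau distance to them is minimal. Finding one is NP-hard [6], even for three voters [11]. The Borda Count, which sorts the items by average rank, is a common substitute. The price of this substitution is the *excess cost*, the difference between the cost of the Borda ranking and the optimal cost.

Coppersmith, Fleischer and Rudra [3] proved that the excess cost is at most four times the optimal cost. This guarantee weakens whenever voters disagree, even if their disagreement has no effect on the outcome. It is also known that the excess cost is zero when the pairwise margins are strongly stochastically transitive (see for instance [9]). That statement says nothing once the hypothesis fails.

The geometric theory of voting attributes the difference between the two rules to the cyclic, or Condorcet, component of the data (see [12], [8], [16]). Sibony [14, Theorem 4] made this quantitative. Writing $p_{ij}$ for the majority margin of $i$ over $j$, he bounded the excess cost by a norm of that component, and this norm by

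$$\frac{n-2}{n}\sum_{1\le i<j\le n-1}|p_{ij}+p_{jn}+p_{ni}|.$$

These quantities measure how far the margins are from being additive, which is much stronger than what the Borda Count needs. On a unanimous profile with $n\geq3$, for example, both are at least of order $Nn^2$, while the excess cost is zero.

This paper replaces additivity by a weaker condition. Say that $(i,j,k)$ is a *violation* if $i$ beats $j$ although $j$ does better than $i$ against $k$, and call a profile *coherent* if it has no violation. Our main result (Theorem 1) states that, for every profile $p$, every tie-breaking rule and every coherent profile $q$,

$$\text{excess cost}\le 3\sum_{i<j}|p_{ij}-q_{ij}|\qquad\text{and}\qquad \text{excess cost}\le\Big((n-1)\sum_{i,j,k}p_{ij}^+\,(p_{jk}-p_{ik})^+\Big)^{1/2}.$$

Each inequality is proved in a finer form. The finer form of the first reduces to Sibony's for one choice of $q$, so the best choice of $q$ is never worse, and it can be better by an unbounded factor. Its proof also yields the guarantee of [3]. The finer form of the second discards violations below a threshold.

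We then prove that neither displayed inequality holds with a smaller constant independent of $n$ (Theorem 2). We also prove that the thresholded bound is, on each profile, optimal up to a universal factor among the bounds based on triple averages described in Definition 3 (Theorem 3). These results concern dependence on inconsistencies; we make no new claim about the worst-case approximation ratio.

The closest precedent for the square root is due to Fox and Sudakov [7, Lemma 3.3]. They showed that an unweighted tournament with $t$ cyclic triangles has some ordering with at most $27\sqrt{nt}$ backward arcs. Our inequality allows arbitrary weights and applies to the Borda ordering itself. In their setting it gives $\sqrt{6(n-1)t}$.

## 2 Notations and general results

We use the framework of [14], with $n\ge3$ throughout. For $\sigma\in\mathfrak S_n$, the rank of item $i$ is $\sigma(i)$. A *profile* is a function $p:\mathfrak S_n\to\mathbb R$, and $L(\mathfrak S_n)$ is the space of profiles with its canonical inner product. An *election* is a profile with values in $\mathbb N$. We write $x^+=\max(x,0)$ and $x^-=(-x)^+$.

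Let $K_{i,j}(\sigma)=\operatorname{sign}(\sigma(j)-\sigma(i))$, with $K_{i,i}=0$. The *margins* and *Borda scores* of $p$ are

$$p_{ij}=\langle p,K_{i,j}\rangle=-p_{ji},\qquad b_i(p)=\sum_j p_{ij}=\langle p,B_i\rangle,$$

where $B_i(\sigma)=n+1-2\sigma(i)$. The set $BC(p)$ of outputs of the Borda Count consists of all rankings by nonincreasing score.

Let $d$ be the Kendall's tau distance. The cost of $\sigma$ is $\mathcal R_p(\sigma)=\sum_\pi d(\sigma,\pi)p(\pi)$, its minimum is $\mathcal R_p^*$, and the excess cost is $\mathcal E_p(\sigma)=\mathcal R_p(\sigma)-\mathcal R^*_p$. An *upset* of $\sigma$ is a pair $(i,j)$ with $p_{ij}>0$ and $\sigma(j)<\sigma(i)$. Define

$$S_p(\sigma)=\sum_{i<j}p_{ij}K_{i,j}(\sigma),\qquad U_p(\sigma)=\sum_{(i,j):\,\sigma(j)<\sigma(i)}p_{ij}^+ .$$

We have $d(\sigma,\pi)=\frac12\sum_{i<j}(1-K_{i,j}(\sigma)K_{i,j}(\pi))$ and $S_p=\sum_{i<j}|p_{ij}|-2U_p$. Hence $\mathcal R_p$, $-\frac12S_p$ and $U_p$ differ by constants, and

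$$\mathcal E_p(\sigma)=U_p(\sigma)-\min_\pi U_p(\pi)\le U_p(\sigma).\tag{1}$$

We use two seminorms, $\|p\|_K=\max_\sigma|S_p(\sigma)|$ and $\|p\|_M=\sum_{i<j}|p_{ij}|$. They satisfy

$$\|p\|_K\le\|p\|_M,\qquad \|b(p)\|_1\le2\|p\|_M.\tag{2}$$

The next lemma is a variant of [14, Theorem 1]; see also [2, Lemma 4].

**Lemma 1.** *For all $p,q\in L(\mathfrak S_n)$ and $\sigma\in\mathfrak S_n$, we have $\mathcal E_p(\sigma)\le\|p-q\|_K+U_q(\sigma)$.*

*Proof.* Let $\pi$ minimize $\mathcal R_p$. Then

$$\mathcal E_p(\sigma)=\tfrac12\big(S_p(\pi)-S_p(\sigma)\big)\le\|p-q\|_K+\tfrac12\big(S_q(\pi)-S_q(\sigma)\big).$$

The last term equals $U_q(\sigma)-U_q(\pi)$, which is at most $U_q(\sigma)$. □

Our examples will be described by their margins. McGarvey's construction [10] justifies this.

**Lemma 2 ([10]).** *Every real antisymmetric matrix $A$ is the margin matrix of a nonnegative profile, and of an election if its entries are even integers.*

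*Proof.* For each pair with $A_{ij}>0$, list the other items as $k_1,\dots,k_{n-2}$. Add weight $A_{ij}/2$ to each of the orders $i,j,k_1,\dots,k_{n-2}$ and $k_{n-2},\dots,k_1,i,j$. Their contributions cancel on every pair except $\{i,j\}$. □

## 3 Violations of transitivity and upsets of the Borda Count

**Definition 1 (Coherence).** A *violation* of $p$ is an ordered triple $(i,j,k)$ with $p_{ij}>0$ and $p_{jk}>p_{ik}$. A profile without violations is *coherent*.

The three items of a violation are necessarily distinct. Coherence says that every majority win is a covering, in the weighted sense of Dutta and Laslier [5]. It is also the strict-majority form of strong stochastic transitivity.

**Lemma 3.** *A profile $p$ is coherent if and only if $p_{ij}>0$ and $p_{jk}>0$ imply $p_{ik}\ge\max(p_{ij},p_{jk})$.*

*Proof.* Suppose $p$ is coherent and $p_{ij},p_{jk}>0$. Since $(i,j,k)$ is not a violation, $p_{ik}\ge p_{jk}$. Since $(j,k,i)$ is not a violation, $p_{ji}\ge p_{ki}$, that is, $p_{ik}\ge p_{ij}$.

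Conversely, let $(i,j,k)$ be a violation. Then $p_{jk}+p_{ki}>0$. If $p_{jk}>0$, the implication fails for $i,j,k$, because $p_{ik}<p_{jk}$. If $p_{ki}>0$, it fails for $k,i,j$, because $p_{kj}<p_{ki}$. □

In particular, strongly stochastically transitive margins are coherent, and so are additive margins $p_{ij}=s_i-s_j$. So are the margins of a partial order $\succ$, defined by $p_{ij}=1=-p_{ji}$ when $i\succ j$ and $p_{ij}=0$ for incomparable items.

**Definition 2 (Amount of violation).** For $\varepsilon\ge0$, let

$$V_\varepsilon(p)=\sum_{i,j,k}(p_{ij}-\varepsilon)^+(p_{jk}-p_{ik}-\varepsilon)^+,\qquad \Lambda(p)=\inf_{\varepsilon\ge0}\left\{3\binom n2\varepsilon+\sqrt{(n-1)V_\varepsilon(p)}\right\}.$$

These definitions involve only margins, so we also apply them to antisymmetric matrices. If $p_T$ is the $3\times3$ margin matrix of a three-element set $T$, then $V_\varepsilon(p)=\sum_TV_\varepsilon(p_T)$.

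We now bound the weight of upsets in two ways. The first concerns a coherent profile whose scores have been perturbed. For a unanimous $q$ it is the key estimate of [3], obtained there from the Diaconis–Graham inequality [4]. The proof also uses the fact that, under strong stochastic transitivity, a difference of scores is a sum of nonnegative terms, as do the statistical analyses in [1] and [13].

**Proposition 1.** *If $q$ is coherent, $p\in L(\mathfrak S_n)$ and $\sigma\in BC(p)$, then $U_q(\sigma)\le\|b(p)-b(q)\|_1$.*

*Proof.* If $q_{ij}>0$, all terms of $b_i(q)-b_j(q)=\sum_k(q_{ik}-q_{jk})$ are nonnegative, and the term $k=j$ is positive. After relabeling the items by nonincreasing $b_i(q)$, we therefore have $q_{ij}\ge0$ for all $i\le j$. When $q_{ij}>0$, keeping only the terms with $i\le k\le j$ gives

$$b_i(q)-b_j(q)\ge\alpha_{ij}+\beta_{ij},\qquad\text{where}\quad\alpha_{ij}=\sum_{k=i}^jq_{ik},\quad\beta_{ij}=\sum_{k=i}^jq_{kj}.$$

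Put $e=b(p)-b(q)$, and let $(i,j)$ be an upset of $\sigma$ for the profile $q$. Since $\sigma\in BC(p)$, we have $b_j(p)\ge b_i(p)$. Thus

$$\alpha_{ij}+\beta_{ij}\le e_j-e_i\le e_i^-+e_j^+ .$$

It follows that $\alpha_{ij}\le e_i^-$ or $\beta_{ij}\le e_j^+$. Charge the upset to $i$ in the first case, and to $j$ otherwise.

Fix $i$, and among the upsets $(i,j)$ charged to $i$ take the one with the largest $j$. The total weight of these upsets is at most the corresponding $\alpha_{ij}$, hence at most $e_i^-$. Similarly, by taking the smallest $i$, the upsets $(i,j)$ charged to a fixed $j$ have total weight at most $e_j^+$. Summing over all items gives $U_q(\sigma)\le\|e\|_1$. □

The second bound needs no reference profile. It rests on a quadratic inequality for the quantities

$$P_{ij}=\sum_k(p_{ik}-p_{jk})^+=\sum_k(p_{ik}+p_{kj})^+ .$$

**Lemma 4.** *If $0\le w_{ij}\le p_{ij}^+$ for all $i,j$, then*

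$$\sum_{i,j}w_{ij}P_{ij}\ge\frac12\sum_i\Big(\sum_jw_{ij}\Big)^2+\frac12\sum_j\Big(\sum_iw_{ij}\Big)^2.$$

*Proof.* For all $i,j,k$,

$$(p_{ik}+p_{kj})^+\ge w_{ik}\,\mathbb I\{p_{kj}\ge0\}+w_{kj}\,\mathbb I\{p_{ik}\ge0\}.$$

This is clear when both margins are nonnegative. If one is negative, both terms on the right vanish. Multiply by $w_{ij}$ and sum over $i,j,k$.

We have $\mathbb I\{p_{kj}\ge0\}+\mathbb I\{p_{jk}\ge0\}\ge1$, so exchanging $j$ and $k$ gives

$$\sum_{i,j,k}w_{ij}w_{ik}\,\mathbb I\{p_{kj}\ge0\}\ge\frac12\sum_i\Big(\sum_jw_{ij}\Big)^2.$$

The other sum is treated in the same way, by exchanging $i$ and $k$. □

**Proposition 2.** *If $p\in L(\mathfrak S_n)$ and $\sigma\in BC(p)$, then $U_p(\sigma)\le\Lambda(p)$.*

*Proof.* Fix $\varepsilon\ge0$. Let $w_{ij}=(p_{ij}-\varepsilon)^+$ if $\sigma(j)<\sigma(i)$, and $w_{ij}=0$ otherwise. With $W=\sum_{i,j}w_{ij}$, we have $U_p(\sigma)\le W+\binom n2\varepsilon$.

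The row of $w$ indexed by the top item of $\sigma$ is zero, as is the column indexed by the bottom item. Lemma 4 and the Cauchy–Schwarz inequality therefore give

$$\sum_{i,j}w_{ij}P_{ij}\ge\frac{W^2}{n-1}.$$

If $w_{ij}>0$, then $b_j(p)\ge b_i(p)$, and so

$$\sum_k(p_{jk}-p_{ik}-\varepsilon)^+\ge P_{ji}-n\varepsilon=P_{ij}+b_j(p)-b_i(p)-n\varepsilon\ge P_{ij}-n\varepsilon.$$

Multiplying by $w_{ij}$ and summing yields $V_\varepsilon(p)\ge W^2/(n-1)-n\varepsilon W$. Equivalently,

$$W\big(W-n(n-1)\varepsilon\big)\le(n-1)V_\varepsilon(p).$$

Hence $W\le n(n-1)\varepsilon+\sqrt{(n-1)V_\varepsilon(p)}$. Add $\binom n2\varepsilon$ and take the infimum over $\varepsilon$. □

## 4 Borda Count approximation of Kemeny's Rule

We can now state the main result.

**Theorem 1.** *Let $p\in L(\mathfrak S_n)$ and $\sigma^{BC}\in BC(p)$. For every coherent profile $q$,*

$$\mathcal R_p(\sigma^{BC})-\mathcal R_p^*\le\|p-q\|_K+\|b(p)-b(q)\|_1\le3\|p-q\|_M.\tag{3}$$

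*Moreover,*

$$\mathcal R_p(\sigma^{BC})-\mathcal R_p^*\le\Lambda(p)\le\sqrt{(n-1)V_0(p)}.\tag{4}$$

*Proof.* The first inequality of (3) follows from Lemma 1 and Proposition 1, and the second from (2). The first inequality of (4) follows from (1) and Proposition 2, and the second from the choice $\varepsilon=0$. □

Taking $q=p$ shows that the excess cost is zero on every coherent profile. The other two guarantees recalled in the introduction correspond to other choices of $q$.

**Remark 1 (Sibony's inequality).** Let $\mathcal B_n=\operatorname{span}(B_i)$, and let $\mathcal C_n$ be its orthogonal complement in $\operatorname{span}(K_{i,j})$. Denote the orthogonal projections of $p$ by $p_{\mathcal B_n}$ and $p_{\mathcal C_n}$. By [14, Proposition 1 and Theorem 3], $S_f=\frac{n!}3f$ for every $f\in\mathcal C_n$.

Take $q=p_{\mathcal B_n}$, so that $b(q)=b(p)$. By symmetry, $\langle B_k,K_{i,j}\rangle$ is a constant multiple of $\mathbb I\{k=i\}-\mathbb I\{k=j\}$. The margins of $q$ are thus additive, namely $q_{ij}=(b_i(p)-b_j(p))/n$, and $q$ is coherent. Since $p-q$ has the same margins as $p_{\mathcal C_n}$, the first inequality of (3) becomes

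$$\mathcal E_p(\sigma^{BC})\le\frac{n!}3\|p_{\mathcal C_n}\|_\infty .$$

This is the stronger of the two inequalities of [14, Theorem 4].

**Remark 2 (The factor 5).** Let $p\ge0$ have total mass $N$, let $\pi$ minimize $\mathcal R_p$, and let $q$ put mass $N$ on $\pi$. Then $\|p-q\|_M=2\mathcal R_p^*$ and $U_q(\sigma)=Nd(\sigma,\pi)$. The triangle inequality, Proposition 1 and (2) give

$$\mathcal E_p(\sigma^{BC})\le Nd(\sigma^{BC},\pi)\le4\mathcal R_p^*,$$

which is the guarantee of [3].

**Remark 3 (The gain can be unbounded).** Let $q$ consist of $3N/4$ votes for the identity and $N/4$ for its reverse, and let $p$ be obtained by adding $m$ arbitrary votes. The profile $q$ is coherent, so (3) gives the bound $3m\binom n2$, whatever $N$ is.

On the other hand, $\mathcal R_q^*=\frac N4\binom n2$, and

$$S_{q-q_{\mathcal B_n}}(\mathrm{id})=\sum_{i<j}\Big(\frac N2-\frac{N(j-i)}n\Big)=\frac{N(n-1)(n-2)}{12}.$$

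For fixed $n$ and $m$, the bounds of [3] and [14] for $p$ therefore both grow linearly with $N$.

**Remark 4 (Counting incoherent triples).** Each pair in a triple gives rise to at most one violation. In an election with $N$ voters we thus have $V_0(p_T)\le6N^2$. We will use several times the inequality

$$(n-1)\binom n3\le\frac23\binom n2^2.\tag{5}$$

If a fraction $\delta$ of the triples is incoherent, (4) and (5) give $\mathcal E_p(\sigma^{BC})\le2\sqrt\delta\,N\binom n2$. The fraction $\delta$ can be estimated by sampling a number of triples independent of $n$.

For a tournament, with margins $\pm1$ and $t$ cyclic triangles, $V_0=6t$. Proposition 2 then gives the bound $\sqrt{6(n-1)t}$ announced in the introduction.

## 5 Optimality of the bounds

We first show that the constants are exact, and that this is not an effect of tie-breaking.

**Theorem 2.** *Let $c<1$. For suitable numbers of items, there are elections $p$ with a unique Borda ranking $\sigma^{BC}$ satisfying, respectively:*

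1. *$\mathcal E_p(\sigma^{BC})>3c\,\|p-q\|_M$ for some coherent profile $q$;*
2. *$\mathcal E_p(\sigma^{BC})>c\sqrt{(n-1)V_0(p)}$.*

*Proof.* It is enough to find integer margins with all Borda scores zero, and a ranking $\sigma$ satisfying the inequality. Indeed, multiply the margins (and $q$) by a large even integer, apply Lemma 2, and add one vote for $\sigma$. This makes $\sigma$ the unique Borda ranking. Both sides of each inequality are continuous and positively homogeneous of degree one in the margins, so the strict inequality persists.

*Part 1.* Fix $h\ge2$. For each $s\in\mathbb Z/h\mathbb Z$, take two items $u_s,v_s$ and a set $Z_s$ of $h$ further items. Let $q$ have the margins of the partial order generated by $u_s\succ z\succ v_s$ for $z\in Z_s$. This profile is coherent.

Obtain $p$ from $q$ by setting the margin of $v_s$ over $u_{s+1}$ equal to $h+1$, for every $s$. All scores of $p$ are zero, and $\|p-q\|_M=h(h+1)$. The positive margins of $p$ sum to $h(3h+2)$.

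The ranking $u_1,Z_1,v_1,\dots,u_h,Z_h,v_h$ has a single upset, of weight $h+1$. By (1), its reverse $\sigma$ satisfies

$$\mathcal E_p(\sigma)\ge h(3h+2)-2(h+1)=3h^2-2.$$

The ratio of this quantity to $\|p-q\|_M$ tends to 3 as $h\to\infty$.

*Part 2.* Fix $h\ge3$, put $n=h^2$, and index the items modulo $n$. Set $p_{i,i+r}=1=-p_{i+r,i}$ for $1\le r\le h$, and set all other margins to zero. All scores are zero, so $P_{ji}=P_{ij}$.

Let $j=i+r$ with $1\le r\le h$. The quantity $(p_{ik}+p_{kj})^+$ equals 1 for $k\in\{i,j\}$, and 2 for the $r-1$ items between them. For any other $k$, if one of the two margins is 1 then the other is $-1$, so the quantity is zero. Thus $P_{ij}=2r$, and

$$V_0(p)=\sum_{(i,j):\,p_{ij}=1}P_{ji}=nh(h+1).$$

Of the $nh$ majority wins, exactly $h(h+1)/2$ are upsets of the ranking $1,\dots,n$. Its reverse $\sigma$ therefore satisfies $\mathcal E_p(\sigma)\ge h(n-h-1)$. The ratio of this quantity to $\sqrt{(n-1)nh(h+1)}$ tends to 1. □

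By (2), part 1 also shows that neither term in the middle of (3) can be multiplied by a constant smaller than 1.

One might still hope that a different measure of inconsistency on triples would give much better bounds than $\Lambda$. We rule this out for the following class.

**Definition 3 (Local guarantee).** Let $\psi$ map real antisymmetric $3\times3$ matrices to $[0,\infty)$. Assume that it is invariant under relabeling and vanishes on coherent matrices, and set

$$\bar\psi(p)=\binom n3^{-1}\sum_T\psi(p_T).$$

Let $\Phi:[0,\infty)\to[0,\infty]$ be nondecreasing. The pair $(\psi,\Phi)$ is a *local guarantee* if

$$\mathcal E_p(\sigma)\le\binom n2\Phi\big(\bar\psi(p)\big)$$

for all $n\ge3$, all nonnegative profiles $p$ and all $\sigma\in BC(p)$.

No continuity, homogeneity or convexity is assumed. By (4) and (5), the choice $\psi=V_\varepsilon$ and $\Phi(x)=3\varepsilon+\sqrt{2x/3}$ is a local guarantee for each $\varepsilon\geq0$.

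The next lemma builds a bad profile from a single type of incoherent triple. It exploits the well-known sensitivity of the Borda Count to duplicated candidates [15].

**Lemma 5.** *Let $A$ be an antisymmetric $3\times3$ matrix and let $\varepsilon>0$ satisfy $V_\varepsilon(A)>0$. There exist $n'\geq3$, a nonnegative profile $p'$ on $n'$ items and $\sigma\in BC(p')$ such that:*

1. *every incoherent triple of $p'$ has matrix $A$, up to relabeling;*
2. *the fraction of incoherent triples is at most $\varepsilon^2/(5V_\varepsilon(A))$;*
3. *$\mathcal E_{p'}(\sigma)\ge\frac\varepsilon{32}\binom{n'}2$.*

*Proof.* We first name the three items $i,j,k$ so that $a=A_{ij}$ and $\Delta=A_{jk}-A_{ik}$ satisfy

$$a\ge\varepsilon/2,\qquad\Delta\ge\varepsilon/2,\qquad V_\varepsilon(A)\le4a\Delta.\tag{6}$$

*Acyclic case: the positive margins do not form a cycle.* Choose the violation $(i,j,k)$ contributing most to $V_\varepsilon(A)$. Then $a,\Delta>\varepsilon$, and $V_\varepsilon(A)\le3a\Delta$. As there is no cycle, $A_{ik}\ge0$ or $A_{jk}\le0$. Since $A_{jk}>A_{ik}$, item $k$ either beats neither $i$ nor $j$, or is beaten by neither.

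*Cyclic case.* Label the cycle so that $a=A_{ij}$, $\beta=A_{jk}$ and $\gamma=A_{ki}$ are positive and $a$ is their median. Then $\Delta=\beta+\gamma>a$ and $\beta\gamma\le a\Delta$. Consequently,

$$V_\varepsilon(A)\le V_0(A)=2(a\Delta+\beta\gamma)\le4a\Delta.$$

Since $V_\varepsilon(A)>0$, some margin exceeds $\varepsilon$ and so does the sum of the other two. One of these two quantities is at most $2a$. Hence $2a>\varepsilon$, which completes (6).

*Construction.* Let $h$ be a large integer, and put

$$m=\lceil2a/\varepsilon\rceil,\qquad\kappa=\lceil2ha/\Delta\rceil,\qquad n'=4mh.$$

By (6), $2a/\varepsilon\le m\le4a/\varepsilon$ and $\kappa\le2mh$. In the cyclic case we also have $\kappa\le2h$.

Choose disjoint sets $I_1,J_1,\dots,I_m,J_m$ of $h$ items each. Among the other $2mh$ items, choose sets $L_1,\dots,L_m$ of size $\kappa$. Take them all equal in the acyclic case and pairwise disjoint in the cyclic case. The bounds on $\kappa$ make this possible.

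For each $s$, give the items of $I_s$, $J_s$ and $L_s$ the margins that $i$, $j$ and $k$ have against one another in $A$. Set all remaining margins to zero, including those inside each set. Let $p'$ be given by Lemma 2.

*Property 1.* By Lemma 3, an incoherent triple consists of items $x,y,z$ such that $x$ beats $y$ and $y$ beats $z$. In the acyclic case $y\notin L_1$, because the items of $L_1$ have no wins or no losses. In both cases, then, $y$ lies in one of $I_s,J_s,L_s$ for a unique $s$, and its nonzero margins involve only the other two sets. The items $x$ and $z$ cannot lie in the same set, since their margins against $y$ have opposite signs. So the triple has one item in each of $I_s,J_s,L_s$, and its matrix is $A$.

*Property 2.* There are $mh^2\kappa$ such triples. As $h\to\infty$, their fraction tends to

$$\frac{3a}{16m^2\Delta}\le\frac{3\varepsilon^2}{64a\Delta}\le\frac{3\varepsilon^2}{16V_\varepsilon(A)}.$$

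Since $3/16<1/5$, the property holds for large $h$.

*Property 3.* The items of $I_s$ have score $ha+\kappa A_{ik}$, and those of $J_s$ have score $-ha+\kappa A_{jk}$. The second score is at least the first, because $\kappa\Delta\ge2ha$. So some $\sigma\in BC(p')$ places $J_s$ before $I_s$ for every $s$. We show that it can be chosen with $\mathcal E_{p'}(\sigma)\ge mh^2a$.

In the acyclic case, the majority relation of $p'$ has no cycle, so $\min U_{p'}=0$. The upsets between the sets $I_s$ and $J_s$ give the claim, by (1).

In the cyclic case, divide the scores by $h$. Those in $I_s$ and $J_s$ both tend to $a(\beta-\gamma)/\Delta$, while those in $L_s$ equal $\gamma-\beta$. If $\beta\ne\gamma$, these two numbers have opposite signs. If $\beta=\gamma$, then $a=\beta$ and $\kappa=h$, so all scores are zero. For large $h$, we can therefore choose $\sigma$ to place $L_s$ entirely before, or entirely after, $I_s\cup J_s$.

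Now let $\pi$ list the groups $I_s\cup J_s\cup L_s$ one after another, followed by the unused items. Order each group as in $\sigma$, but with the blocks $I_s$ and $J_s$ exchanged. Margins between groups are zero, so $U_{p'}(\sigma)-U_{p'}(\pi)=mh^2a$. This proves the claim.

Finally, $\binom{n'}2\le8m^2h^2$, so $\mathcal E_{p'}(\sigma)/\binom{n'}2\ge a/(8m)\ge\varepsilon/32$. □

**Theorem 3.** *For every local guarantee $(\psi,\Phi)$, every $n\ge3$ and every $p\in L(\mathfrak S_n)$,*

$$\Lambda(p)\le108\binom n2\Phi\big(\bar\psi(p)\big).$$

*Proof.* If $p$ is coherent, then $\Lambda(p)=0$. Otherwise the function $\varepsilon\mapsto V_\varepsilon(p)$ is continuous, nonincreasing and positive at 0. There is thus an $\varepsilon>0$ with

$$V_\varepsilon(p)=\frac{\varepsilon^2}5\binom n3.$$

Among the matrices $p_T$ with $V_\varepsilon(p_T)>0$, let $A$ minimize the ratio $\psi/V_\varepsilon$, and let $\rho$ be the minimum. Summing over triples gives

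$$\bar\psi(p)\ge\rho\,V_\varepsilon(p)\Big/\binom n3=\rho\varepsilon^2/5.$$

Apply Lemma 5 to $A$ and $\varepsilon$. Since $\psi$ vanishes on coherent triples, properties 1 and 2 give $\bar\psi(p')\le\rho\varepsilon^2/5$. The monotonicity of $\Phi$, the guarantee applied to $p'$, and property 3 then yield

$$\Phi\big(\bar\psi(p)\big)\ge\Phi\big(\bar\psi(p')\big)\ge\varepsilon/32.$$

On the other hand, (5) gives $\Lambda(p)\le\big(3+\sqrt{2/15}\big)\binom n2\varepsilon$. The result follows because $32\big(3+\sqrt{2/15}\big)<108$. □

**Remark 5.** Theorem 3 concerns measures that vanish on coherent triples. Sibony's bounds are not of this kind, and can be smaller than $\Lambda$. On the three-item cycle with unit margins they equal 1, whereas $\Lambda\ge2$ by Proposition 2. It is inequality (3) that dominates them on every profile.

## 6 Conclusion

The excess cost of the Borda Count is controlled by the distance to the coherent profiles, through an inequality that contains the bound based on the Condorcet component. It is also controlled by the amount of violation on triples, and this bound is optimal on every profile, up to a universal factor, among local guarantees. Two questions remain open. The factor 108 in Theorem 3 has not been optimized. The example showing that the constant 3 is optimal uses a reference profile with tied margins, and we do not know the best constant when the reference profile is required to have no ties.

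## References

[1] S. Chatterjee and S. Mukherjee. Estimation in tournaments and graphs under monotonicity constraints. arXiv:1603.04556, 2016.

[2] S. Clémençon, A. Korba, and E. Sibony. Ranking median regression: learning to order through local consensus. arXiv:1711.00070, 2017.

[3] D. Coppersmith, L. Fleischer, and A. Rudra. Ordering by weighted number of wins gives a good ranking for weighted tournaments. In *Proceedings of SODA*, pages 776–782, 2006.

[4] P. Diaconis and R. L. Graham. Spearman's footrule as a measure of disarray. *Journal of the Royal Statistical Society, Series B*, 39(2):262–268, 1977.

[5] B. Dutta and J.-F. Laslier. Comparison functions and choice correspondences. *Social Choice and Welfare*, 16(4):513–532, 1999.

[6] C. Dwork, R. Kumar, M. Naor, and D. Sivakumar. Rank aggregation methods for the Web. In *Proceedings of WWW*, pages 613–622, 2001.

[7] J. Fox and B. Sudakov. Unavoidable patterns. *Journal of Combinatorial Theory, Series A*, 115(8):1561–1569, 2008.

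[8] X. Jiang, L.-H. Lim, Y. Yao, and Y. Ye. Statistical ranking and combinatorial Hodge theory. *Mathematical Programming*, 127(1):203–244, 2011.

[9] A. Korba, S. Clémençon, and E. Sibony. A learning theory of ranking aggregation. In *Proceedings of AISTATS*, PMLR 54:1001–1010, 2017.

[10] D. C. McGarvey. A theorem on the construction of voting paradoxes. *Econometrica*, 21(4):608–610, 1953.

[11] D. Peters. Kemeny rank aggregation is NP-hard for three voters. arXiv:2607.25540, 2026.

[12] D. G. Saari and V. R. Merlin. A geometric examination of Kemeny's rule. *Social Choice and Welfare*, 17(3):403–438, 2000.

[13] N. B. Shah, S. Balakrishnan, and M. J. Wainwright. Feeling the Bern: adaptive estimators for Bernoulli probabilities of pairwise comparisons. *IEEE Transactions on Information Theory*, 65(8), 2019.

[14] E. Sibony. Borda count approximation of Kemeny's rule and pairwise voting inconsistencies. LTCI, Telecom ParisTech/CNRS.

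[15] T. N. Tideman. Independence of clones as a criterion for voting rules. *Social Choice and Welfare*, 4(3):185–206, 1987.

[16] W. S. Zwicker. Cycles and intractability in a large class of aggregation rules. arXiv:1608.03999, 2016.
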